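# ON COMPUTATION OF GLOBAL SOLUTIONS TO QUADRATIC EQUILIBRIUM PROBLEMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS: HIDDEN CONVEXITY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

We study global solutions (pure Nash equilibria) of EPCCs in which any number of leaders with strictly convex quadratic objectives share $m$ linear complementarity constraints and have no other constraints. We assume a rank condition and a nonsingularity condition, both generic if each leader has at least $m$ variables.

For $m=2$ the solution set is a union of at most nine convex sets, and existence reduces to convex feasibility. For each fixed $m$, a method polynomial in the input size and $1/\varepsilon$ either proves that there is no solution or finds a strongly stationary point with scaled optimality gap at most $\varepsilon$. For $m=3$ existence is NP-hard, and under the exponential time hypothesis the exponent of $1/\varepsilon$ must grow linearly with $m$. For unbounded $m$, already with two leaders, existence is complete for $\exists\mathbb R^{\mathrm{NP}}$ and every compact semialgebraic set is homeomorphic to a solution set.

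*Keywords:* equilibrium problems with complementarity constraints, multi-leader-follower games, hidden convexity, computational complexity

*Classification:* 90C33, 90C20, 91A65, 68Q17

## 1. INTRODUCTION

An equilibrium problem with complementarity constraints (EPCC) models several leaders who anticipate the reaction of common followers. Each leader solves a nonconvex program, so an equilibrium need not exist [15]. The basic computational task is therefore to find an equilibrium or to show that there is none.

We consider $n$ leaders with variables $x^i\in\mathbb R^{l_i}$, $x=(x^1,\dots,x^n)$, and a lower-level variable $y\in\mathbb R^m$. The $i$th leader solves

$$
\begin{aligned}
&\underset{x^i,\,y}{\text{minimize}}\quad f^i(x,y)=\frac12\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}Q^i\begin{pmatrix}x\\y\end{pmatrix}+(c^i)^\top\begin{pmatrix}x\\y\end{pmatrix}\\
&\text{subject to}\quad 0\le Ax+By+a\ \perp\ y\ge0,
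\end{aligned}\tag{1}
$$

where $A=(A^1,\dots,A^n)$ and $Q^i$ is symmetric. Throughout, the principal submatrix $P^i$ of $Q^i$ belonging to $(x^i,y)$ is positive definite. A point $(x,y)$ is a *solution* if $(x^i,y)$ is a *global* minimizer of (1) for every $i$. We denote the set of solutions by $E$.

Červinka [5] studied this model for $m=1$, adapting a homotopy method of Ralph and Stein [17]. He described the polyhedral structure of the C-stationary points and observed that local equilibria can be very numerous. He also pointed out that a scalar lower level is restrictive and that the method may miss existing stationary points.

Other positive results need potential or convexity structure [10, 14], or concern stationary points only [11]. The closest complexity result is due to Carvalho et al. [4]. They prove $\Sigma_2^p$-hardness of equilibrium existence, and give finite enumerative algorithms, for games in which each leader has a linear objective and separate followers.

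We show that the difficulty of (1) is governed by the number $m$ of complementarity constraints. Under assumptions (A1) and (A2) of Section 2, and for arbitrary $n$, we obtain the following picture.

| $m$ | solution set | deciding whether $E\neq\emptyset$ |
|---|---|---|
| $1$ | at most 3 convex sets | polynomial time |
| $2$ | at most 9 convex sets | reduces to convex feasibility |
| fixed, $\ge3$ | exponentially many components possible; no cohomology above degree $m-2$ | NP-hard; approximation in time polynomial in the input size and $1/\varepsilon$ |
| unbounded | any compact semialgebraic set occurs, up to homeomorphism | $\exists\mathbb R^{\mathrm{NP}}$-complete |

The class $\exists\mathbb R^{\mathrm{NP}}$ contains both $\Sigma_2^p$ and the class $\exists\mathbb R$ of the existential theory of the reals. The positive results rest on one observation: once the *direction* of the lower-level state is fixed, global optimality of all leaders is a convex condition. They require no potential and no monotonicity. They do use the absence of further constraints on the leaders.

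Several ideas come from elsewhere. Discretizing only the nonconvex directions goes back to Vavasis [21]. NP-hardness caused by one concave direction is due to Pardalos and Vavasis [16], and our version uses the large shadow of the Klee–Minty cube [8]. Locating a real point in a hyperplane arrangement with a Boolean oracle is an idea of Fournier and Koiran [7]. For mixed equilibria of finite games, universality and $\exists\mathbb R$-completeness results appear in [6, 18].

Section 2 describes the solution set and Section 3 contains the algorithms. Section 4 constructs EPCCs with prescribed solutions, and Section 5 determines the complexity.

For an index set $\alpha$, $v_\alpha$ is a subvector and $H_\alpha$ a principal submatrix. We write $v_+$ for the componentwise positive part. In algorithmic statements the data are rational and $L$ is the input length.

## 2. STRUCTURE OF THE SOLUTION SET

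The *state* of $(x,y)$ is $z=(y,w)\in\mathbb R^{2m}$, where $w=Ax+By+a$. A point is feasible if and only if its state lies in the cone

$$\Gamma=\{(y,w)\ge0\mid y^\top w=0\}.$$

A set $\alpha\subset\{1,\dots,2m\}$ is *admissible* if it contains no pair $\{j,m+j\}$. The $3^m$ admissible sets are the supports of the points of $\Gamma$. The $2^m$ admissible sets of size $m$ are called *maximal*.

Let $g^i=g^i(x,y)$ be the gradient of $f^i$ with respect to $(x^i,y)$, and put

$$M^i=\begin{pmatrix}0&I\\A^i&B\end{pmatrix}.$$

A move $d\in\mathbb R^{l_i+m}$ of leader $i$ changes the state by $M^id$ and the objective by $(g^i)^\top d+\frac12d^\top P^id$.

**Definition 2.1.** A feasible point whose state has support $\alpha$ is *strongly stationary* if there are multipliers $\nu^i\in\mathbb R^{2m}$ with

$$g^i(x,y)=(M^i)^\top\nu^i,\qquad \nu^i_\alpha=0,\qquad i=1,\dots,n,\tag{2}$$

and $\nu^i_k\ge0$ whenever $\alpha\cup\{k\}$ is admissible.

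Every solution satisfies (2) for some multipliers, because all small moves with $M^id$ supported in $\alpha$ are feasible. We use two assumptions.

**(A1)** Each $A^i$ has rank $m$. Equivalently, each $M^i$ has rank $2m$.

**(A2)** For each maximal $\alpha$, the square linear system in $(x,y,\nu)$ formed by (2) and $z_k=0$, $k\notin\alpha$, is nonsingular.

They correspond to the linear independence assumption and to the first part of the nonsingularity assumption in [5]. If $l_i\ge m$ for all $i$, both hold on an open dense set of data. Indeed, they fail only on the zero set of a polynomial, which is not identically zero by Lemma 4.2 below (with dummy variables added if $l_i>m$).

Under (A1), the strongly stationary points are exactly the points at which every leader is locally optimal [19, Theorem 7].

**Theorem 2.2.** For every $e\in\Gamma\setminus\{0\}$, the set

$$E_e=\{(x,y)\in E\mid z=re\text{ for some }r>0\}$$

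is convex, and so is $E_0=\{(x,y)\in E\mid z=0\}$. Under (A2), each maximal support belongs to at most one solution. Consequently, under (A2) and for $m\le2$, $E$ is a union of at most $3^m$ convex sets.

*Proof.* Put $D^i(e)=\{d\mid e+M^id\in\Gamma\}$. Since $\Gamma$ is a cone, the feasible moves from the state $re$ are the vectors $rd$ with $d\in D^i(e)$. Hence leader $i$ is globally optimal if and only if

$$g^i(x,y)^\top d+\frac r2\,d^\top P^id\ge0\qquad\text{for all }d\in D^i(e).$$

The index set $D^i(e)$ does not depend on $(x,y,r)$, and each inequality is affine in $(x,y,r)$. So $E_e$ is convex.

At the state $0$ the feasible moves form the cone $D^i(0)$. Optimality then means $g^i(x,y)^\top d\ge0$ on this cone, which is again a system of affine inequalities.

The second claim follows from (2) and (A2). For $m\le2$, a nonmaximal support is empty or determines a ray, which gives the last claim. □

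Under (A1) we can describe these sets explicitly. Put

$$H^i=\big(M^i(P^i)^{-1}(M^i)^\top\big)^{-1},\qquad \psi^i(q)=\max_{\zeta\in\Gamma}\Big(q^\top\zeta-\frac12\zeta^\top H^i\zeta\Big).$$

The matrix $H^i$ is positive definite. The function $\psi^i$ is finite, convex and positively homogeneous of degree two. The *gap* $\gamma^i$ at a feasible point is the difference between $f^i(x,y)$ and the optimal value of (1).

**Lemma 2.3.** Let (A1) hold. At a feasible point satisfying (2),

$$\gamma^i=\psi^i(q^i)-\frac12z^\top H^iz,\qquad\text{where }q^i=H^iz-\nu^i.\tag{3}$$

Moreover, omitting the index $i$,

$$\psi(q)=\max_{\beta\text{ maximal}}\ \min_{p\ge q_\beta}\ \frac12p^\top H_\beta^{-1}p,\tag{4}$$

$$\psi(q)=\max\Big\{\frac12q_\beta^\top H_\beta^{-1}q_\beta\ \Big|\ \beta\text{ admissible},\ H_\beta^{-1}q_\beta\ge0\Big\},\tag{5}$$

where $\beta=\emptyset$ contributes the value $0$ in (5).

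*Proof.* The least value of $d^\top P^id$ subject to $M^id=\zeta-z$ is $(\zeta-z)^\top H^i(\zeta-z)$. The cheapest move to the state $\zeta$ therefore changes $f^i$ by

$$(\nu^i)^\top(\zeta-z)+\frac12(\zeta-z)^\top H^i(\zeta-z).$$

Since $(\nu^i)^\top z=0$, minimizing over $\zeta\in\Gamma$ gives (3).

Formula (4) is convex quadratic duality applied on each of the $2^m$ orthants that form $\Gamma$. For (5), a maximizer $\zeta$ with support $\beta$ satisfies $H_\beta\zeta_\beta=q_\beta$. Conversely, each $\beta$ listed in (5) yields a point of $\Gamma$ with the stated value. □

The dimension of $E$ can grow with $n$, but its cohomological dimension in the following sense cannot.

**Theorem 2.4.** Let (A1) and (A2) hold and let $m\ge2$. Then the integral cohomology of $E$ vanishes in all degrees $k\ge m-1$.

*Proof.* By Lemma 2.3, $E$ is closed and semialgebraic. Its intersection $X$ with a sufficiently large closed ball is thus a compact deformation retract of $E$ [3, Section 9.3].

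Put $U=X\setminus E_0$ and define $\rho=z/\|z\|_1$ on $U$. Nonmaximal supports have at most $m-1$ elements, and only finitely many solutions have maximal support. So $\rho$ maps into a compact polyhedron $T$ of dimension at most $m-2$.

A fibre $F$ of $\rho$ is convex by Theorem 2.2. Its closure $\bar F$ is compact and convex, and so is the possibly empty set $\bar F\setminus F=\bar F\cap\{z=0\}$. Hence $H^q_c(F)=H^q(\bar F,\bar F\setminus F)=0$ for $q>0$.

The stalks of $R^q\rho_!\mathbb Z$ are the groups $H^q_c(F)$, so the Leray spectral sequence with compact supports [13] gives

$$H_c^k(U)=H^k(T;\rho_!\mathbb Z)=0\qquad\text{for }k>m-2.$$

The claim follows from the exact sequence $H^k_c(U)\to H^k(X)\to H^k(X\cap E_0)$, since $X\cap E_0$ is convex or empty. □

Example 4.3 shows that the bound is sharp for every $m\ge 2$.

## 3. COMPUTATION OF SOLUTIONS

In this section (A1) and (A2) hold. We treat each support $\alpha$ separately. Linear systems with some strict inequalities will occur; they are solved in polynomial time by maximizing a common slack.

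If $\alpha=\emptyset$, every strongly stationary point is a solution, and finding one is a linear feasibility problem. If $\alpha$ is maximal, (A2) gives a single candidate, which we test by (3) and (5).

For $1\le|\alpha|\le m-1$ we substitute

$$(\hat x,\hat y,\hat\nu,\tau)=(x,y,\nu,1)/\|z\|_1.$$

The strongly stationary points with support $\alpha$ then correspond to the solutions of a linear system $(S_\alpha)$. It consists of the conditions of Definition 2.1, with constant terms multiplied by $\tau$, together with

$$\tau>0,\qquad\hat z_\alpha>0,\qquad\hat z_k=0\ \ (k\notin\alpha),\qquad\sum_k\hat z_k=1,$$

where $\hat z=(\hat y,A\hat x+B\hat y+\tau a)$. With $\hat q^i=H^i\hat z-\hat\nu^i$, formula (3) becomes

$$\gamma^i/\|z\|_1^2=\psi^i(\hat q^i)-\frac12\hat z^\top H^i\hat z.\tag{6}$$

### 3.1. One or two constraints

**Theorem 3.1.** Let (A1) and (A2) hold. For $m=1$, one can find a solution or show that none exists in polynomial time. For $m=2$, this task reduces in polynomial time to four feasibility problems with rational linear constraints, some of them strict, and convex quadratic inequalities.

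*Proof.* For $m=1$ every support is empty or maximal. For $m=2$ there remain the four supports $\alpha=\{k\}$, for which $\hat z$ is the $k$th unit vector. By (4) and (6), we have to add to $(S_\alpha)$ the constraints

$$p^{i,\beta}\ge\hat q^i_\beta,\qquad (p^{i,\beta})^\top(H^i_\beta)^{-1}p^{i,\beta}\le H^i_{kk}$$

for all $i$ and all maximal $\beta$. □

### 3.2. A fixed number of constraints

Let $h^i$ be the largest diagonal entry of $H^i$, so that $v^\top H^iv\le h^i\|v\|_1^2$ for all $v$.

**Definition 3.2.** An *$\varepsilon$-solution* is a strongly stationary point with $\gamma^i\le\varepsilon h^i\|z\|_1^2$ for all $i$.

An $\varepsilon$-solution is thus an exact local equilibrium which is nearly global. The notion is unchanged if an objective is multiplied by a positive constant, or if $a$, all $c^i$ and the point are scaled together. In particular, no a priori bound on the solutions is needed.

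Put $K=\lceil m/\sqrt\varepsilon\,\rceil$. For each $i$ and each maximal $\beta$, a rational $LDL^\top$ factorization gives

$$p^\top(H^i_\beta)^{-1}p=\sum_{j=1}^m d_j\,t_j(p)^2$$

with rational linear forms $t_j$ and numbers $d_j>0$. Rescaling each $t_j$ by a power of two, we arrange that $h^i\le d_j\le4h^i$.

For $1\le|\alpha|\le m-1$, let $G_\alpha$ be the set of vectors $e\ge0$ which are supported in $\alpha$, have sum $1$, and have entries in $K^{-1}\mathbb Z$. For $e\in G_\alpha$ we form a linear system $(S_{\alpha,e})$. It consists of $(S_\alpha)$ and, for each pair $(i,\beta)$, new variables $p,\sigma\in\mathbb R^m$ subject to

$$
\begin{gathered}
p\ge\hat q^i_\beta,\qquad|t_j(p)|\le1,\qquad\sigma_j\ge2\theta\,t_j(p)-\theta^2\quad\text{for all }\theta\in[-1,1]\cap K^{-1}\mathbb Z,\\
\frac12\sum_jd_j\sigma_j\le e^\top H^i\hat z-\frac12e^\top H^ie+\frac{h^im^2}{2K^2}.
\end{gathered}\tag{7}
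$$

The algorithm has three steps.

1. Treat the empty and the maximal supports exactly. If a solution is found, return it.
2. Solve all systems $(S_{\alpha,e})$. If one is feasible, return $(\hat x,\hat y)/\tau$.
3. Otherwise report that $E=\emptyset$.

**Theorem 3.3.** Let (A1) and (A2) hold, $m\ge2$ and $0<\varepsilon\le1/2$. The algorithm returns a rational $\varepsilon$-solution or correctly reports that $E=\emptyset$. Step 2 involves at most $3^m(K+1)^{m-2}$ linear systems, and the total time is $L^{O(1)}(m/\varepsilon)^{O(m)}$.

*Proof.* We use the identity

$$e^\top H^i\hat z-\frac12e^\top H^ie=\frac12\hat z^\top H^i\hat z-\frac12(\hat z-e)^\top H^i(\hat z-e).\tag{8}$$

Suppose that a solution has support $\alpha$ with $1\le|\alpha|\le m-1$. Choose $e\in G_\alpha$ with $\|\hat z-e\|_1\le m/K$. By (4) and (6), for each $(i,\beta)$ there is $p\ge\hat q^i_\beta$ with

$$\sum_jd_jt_j(p)^2\le\hat z^\top H^i\hat z\le h^i.$$

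Hence $|t_j(p)|\le1$. By (8), the choice $\sigma_j=t_j(p)^2$ satisfies (7). So Step 3 is reached only if $E=\emptyset$.

Conversely, (7) implies $t_j(p)^2\le\sigma_j+1/(4K^2)$. Together with (4), (8) and $d_j\le4h^i$, this gives

$$\psi^i(\hat q^i)\le\frac12\hat z^\top H^i\hat z+\frac{h^i(m^2+m)}{2K^2}\le\frac12\hat z^\top H^i\hat z+\varepsilon h^i.$$

By (6), the returned point is an $\varepsilon$-solution.

Finally, $|G_\alpha|\le(K+1)^{m-2}$, and each system has size polynomial in $L$, $2^m$ and $K$. □

## 4. PROBLEMS WITH PRESCRIBED SOLUTIONS

All problems in this section have $l_i=m$, $A^i=B=I$ and $a=0$. Thus (A1) holds, and the lower level has the unique solution

$$y=(-s)_+,\qquad w=s_+,\qquad\text{where }s=\sum_ix^i.$$

### 4.1. Building blocks

Let $\xi\in[0,1]^N$ be a vector of parameters. A *block* consists of a set $J$ of lower-level coordinates, a *target* $\pi(\xi)\in\mathbb R^J_+$ affine in $\xi$, and a cost $F$. The cost depends on $\xi$, on $y_J$, and on the variables $u\in\mathbb R^J$ of the leader who owns the block. A change of $u$ changes $s_J$ by the same vector. We drop the subscript $J$ and use three types of blocks.

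**Interval block $\mathrm I(\ell)$.** Here $\ell$ is an affine function of $\xi$. There is one coordinate, $\pi=0$, and

$$F=\tfrac12u^2+\tfrac12y^2+\ell y.$$

**Quadratic block $\mathrm Q(\varphi,\chi,\lambda)$.** Here $\varphi,\chi,\lambda$ are affine functions of $\xi$, bounded in absolute value by $1/10$ on $[0,1]^N$. There are two coordinates. Put $\kappa=3\varphi-\lambda/2$, $\omega=5+\kappa$, $\pi=(3+\varphi,\,4+\kappa)$, and

$$F=\tfrac12\|u\|^2+\tfrac12\|y\|^2+\tfrac32(y_1-y_2)^2-(\pi_1+\omega+2\chi)y_1-(\pi_2+\omega-2\chi)y_2.$$

**Unsatisfiability block $\mathrm U(\Phi)$.** Here $\Phi(b,c)$ is a 3-CNF formula with $C$ clauses, and $b$ is a subvector of $\xi$.

Form a graph whose vertices are the occurrences of literals. Join two vertices if they lie in the same clause or are complementary literals of a variable in $c$. Put $o_v=1-b_j$ if $v$ is the literal $b_j$, put $o_v=b_j$ if $v$ is its negation, and put $o_v=0$ otherwise.

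The block has one coordinate for each vertex and a further coordinate $*$. All targets equal $1$. Define

$$W(y)=(2C-1)y_*+\sum_v(1-3y_*+2o_v)y_v+4\sum_{\text{edges }vv'}y_vy_{v'},$$

$$R(y)=W(y)+2|J|\sum_{j\in J}(y_j^2-y_j),\qquad F=\Lambda\|u+2y\|^2+R(y).$$

Here $\Lambda$ is a positive integer of polynomial size that bounds $\|\nabla R(y)\|^2$ for all Boolean $y$ and $b$. The quadratic part of $R$ is positive definite by diagonal dominance.

In all three cases, $F$ is a fixed positive definite form in $(u,y)$ plus a linear form in $y$ with coefficients affine in $\xi$.

**Lemma 4.1.** Let $\xi\in[0,1]^N$ and let the current value of $s_J$ be $\pi(\xi)$.

i) In $\mathrm I(\ell)$, $u$ is locally optimal if and only if $0\le u\le\ell$, and it is then globally optimal.

ii) In the other two blocks, $u$ is locally optimal if and only if $u=0$.

iii) In $\mathrm Q(\varphi,\chi,\lambda)$, the largest decrease of $F$ attainable from $u=0$ is $\frac12(\chi^2-\varphi^2-\lambda)_+$.

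iv) In $\mathrm U(\Phi)$ with Boolean $b$, $u=0$ is globally optimal if and only if $\Phi(b,\cdot)$ is unsatisfiable.

*Proof.* i) Increasing $u$ by $t>0$ changes $F$ by $ut+t^2/2$. Decreasing it by $t$ changes $F$ by $(\ell-u)t+t^2$.

ii) The targets are positive, so $y=0$ after small moves. Then $F$ is a positive multiple of $\|u\|^2$.

iii) At $u=0$ we have $F=0$, and moves with $y=0$ give $F\ge0$. If a move leads to $y_j>0$, then $u_j=-\pi_j-y_j$.

For $y_1>0=y_2$ we obtain

$$F\ge\tfrac12\pi_1^2+\tfrac52y_1^2-(\omega+2\chi)y_1\ge\tfrac12\pi_1^2-\tfrac1{10}(\omega+2\chi)^2>0,$$

because $\pi_1\ge2.9$ and $|\omega\pm2\chi|\le5.55$. The case $y_2>0=y_1$ is analogous.

For $y=(\sigma+\delta,\sigma-\delta)>0$ we obtain

$$F=\tfrac12\|\pi\|^2+2\sigma^2-2\omega\sigma+8\delta^2-4\chi\delta.$$

The minimum is attained at $\sigma=\omega/2$, $\delta=\chi/4$, where indeed $y>0$. Its value is $\frac12(\|\pi\|^2-\omega^2-\chi^2)=\frac12(\varphi^2+\lambda-\chi^2)$.

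iv) Again $F=0$ at $u=0$, and moves with $y=0$ give $F\ge0$. Consider a move with $y\ne0$, and let $\eta$ be the indicator vector of the support of $y$. On this support, $u_j+2y_j=y_j-1$. By convexity of $R$,

$$F\ge\Lambda\|y-\eta\|^2+R(\eta)+\nabla R(\eta)^\top(y-\eta)\ge W(\eta)-\tfrac14.$$

The value $F=W(\eta)$ is attained by the move $u=-2\eta$.

If $\eta_*=0$, then $W(\eta)\ge1$. If $\eta_*=1$, let $Y$ be the set of vertices with $\eta_v=1$, and let $e(Y)$ be the number of edges within $Y$. Then $W(\eta)$ is an odd integer, and it is negative exactly when

$$|Y|-2e(Y)-\sum_{v\in Y}o_v\ge C.$$

Delete from such a set $Y$ one endpoint of each edge and all vertices with $o_v=1$. This leaves an independent set of at least $C$ vertices with $o_v=0$. Conversely, any such independent set satisfies the inequality. It exists if and only if $\Phi(b,\cdot)$ is satisfiable. □

### 4.2. Assembling the blocks

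Take a finite list of blocks that begins with $N$ *parameter blocks* $\mathrm I(1)$. We identify $\xi_k$ with the variable $u$ of the $k$th parameter block. The list is turned into an EPCC in one of two ways.

**(a) Few constraints.** Each block is owned by its own leader. All interval blocks share one lower-level coordinate, and the other blocks occupy disjoint further coordinates. Unused coordinates with target $1$ may be added. In each coordinate outside its block, a leader has the filler cost $\frac12u^2+\frac12y^2$.

**(b) Two leaders.** The blocks occupy disjoint coordinates, and leader 1 minimizes the sum of their costs. In the coefficients of these costs, $\xi_k$ is replaced by $-x^0_{j(k)}$, where $j(k)$ is the coordinate of the $k$th parameter block.

In both cases, $x^0$ belongs to one additional leader. With $\pi(\xi)\in\mathbb R^m$ collecting all targets, its objective is

$$f^0=\tfrac12\|y\|^2+\tfrac12\|w-\pi(\xi)\|^2.\tag{9}$$

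Every objective is quadratic. No leader controls the parameters on which the coefficients of its own objective depend, so each $P^i$ is positive definite.

**Lemma 4.2.** Both constructions satisfy (A1) and (A2). The strongly stationary points are exactly the points at which

- $\xi\in[0,1]^N$ and $s=\pi(\xi)$,
- $0\le u\le\ell(\xi)$ in each interval block,
- $u=0$ in all other blocks and in all fillers.

Such a point is a solution if and only if every block is globally optimal in the sense of Lemma 4.1.

*Proof.* Leader 0 can reach every state, and (9) separates over the coordinates. In a coordinate with $\pi_j\ge0$, its only local minimizer is $s_j=\pi_j$, and this minimizer is global.

At a strongly stationary point we therefore have $s_j=0$ in the coordinates of the interval blocks. In construction (b) this gives $-x^0_{j(k)}=\xi_k$. The parameter blocks now force $\xi\in[0,1]^N$. Hence all targets are nonnegative and $s=\pi(\xi)$.

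The problems of the other leaders separate into blocks and fillers. Since $y=0$, a filler is locally optimal exactly at $u=0$, and it is then globally optimal. Lemma 4.1 gives the stated description and its converse.

To verify (A2), fix a maximal support and consider the homogeneous system, in which all constant terms are dropped. It implies $y=-Ds$ for a diagonal 0–1 matrix $D$, and

$$\nabla_{x^i}f^i-D\nabla_yf^i=0\qquad\text{for all }i.$$

For leader 0 this reads $s=(I-D)\pi_{\rm lin}(\xi)$, where $\pi_{\rm lin}$ is the linear part of $\pi$. So $s_j=y_j=0$ in the coordinates of the interval blocks. The equations of the parameter blocks then give $\xi=0$, and in construction (b) also $x^0_{j(k)}=0$. Hence $s=y=0$.

The remaining equations reduce to $u=0$, or to $(I-2D_J)u=0$ for an unsatisfiability block. Thus $x=0$, and $\nu=0$ by (A1). □

**Example 4.3.** Let $m\ge2$ and $N=2(m-1)$. Use construction (a) with the parameter blocks, the two blocks $\mathrm I(\pm(\sum_k\xi_k-1))$, and $m-1$ unused coordinates. Let $z'\in\mathbb R^N$ be the state in the unused coordinates, and let $\Gamma'$ be its complementarity cone. Replace the part of (9) belonging to these coordinates by $\frac12\|z'-\xi\|^2$.

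Assumption (A2) is verified as before. The fillers are convex in $u$ and optimal exactly at $u=y$. So $E$ is homeomorphic to the set of pairs $(\xi,z')$ such that $\xi$ lies in the standard simplex $\Delta$ and $z'$ is a nearest point of $\Gamma'$ to $\xi$.

The map $z'/\|z'\|_1$ sends $E$ to the $(m-2)$-sphere $\Gamma'\cap\Delta$, and it has the continuous section $\xi=z'$. This sphere is therefore a retract of $E$, and Theorem 2.4 is sharp.

## 5. COMPLEXITY RESULTS

### 5.1. Three or more constraints

The exponential time hypothesis (ETH) [12] asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $2^{\delta N}$ times a polynomial.

**Theorem 5.1.** The following statements hold for EPCCs with $A^i=B=I$ that satisfy (A1) and (A2).

i) For each fixed $m\ge3$, deciding whether $E\neq\emptyset$ is NP-hard.

ii) For $m=3$ and $n=3N+2$, the set $E$ can have $2^N$ connected components.

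iii) Under ETH there is a constant $c>0$ such that, for no fixed $m\ge3$, the task of Theorem 3.3 can be solved in time $L^{O(1)}\varepsilon^{-cm}$.

*Proof.* Put $G=\lfloor(m-1)/2\rfloor$. Take a 3-CNF formula and add dummy variables so that it has $N=Gk$ variables. Assign a parameter to each variable and split the parameters into $G$ groups of size $k$.

Within a group, write the parameters as $\xi_1,\dots,\xi_k$, put $\xi_0=0$, and define

$$\sigma_j^-=\xi_j-\xi_{j-1}/5,\qquad\sigma_j^+=1-\xi_j-\xi_{j-1}/5,\qquad S=\sum_{j=1}^k25^{j-k}\sigma_j^-.$$

Since $\sigma_j^-\sigma_j^+=\sigma_j^--\xi_j^2+\xi_{j-1}^2/25$, a telescoping sum gives

$$\sum_{j=1}^k25^{j-k}\sigma_j^-\sigma_j^+=S-\xi_k^2.\tag{10}$$

Apply construction (a) to the parameter blocks and the following blocks:

- $\mathrm I(\sigma_j^-)$ and $\mathrm I(\sigma_j^+)$ for each parameter;
- $\mathrm I(\ell-4/5)$ for each clause, where $\ell$ is the sum of the values $\xi_j$ or $1-\xi_j$ of its literals;
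- $\mathrm Q(\xi_k/10,\,0,\,-S/100)$ for each group.

This uses $2G+1$ coordinates. If $m$ is even, add an unused one. By Lemmas 4.1 and 4.2, every strongly stationary point has $\sigma_j^\pm\ge0$. The gap of the owner of a quadratic block is then $1/200$ times the expression (10) for its group.

Given a satisfying assignment, define $\xi$ recursively by $\sigma_j^+=0$ for true variables and $\sigma_j^-=0$ for false ones. Every true literal has value at least $4/5$, and (10) vanishes. So there is a solution.

Conversely, suppose that all gaps at a strongly stationary point are at most $25^{-k}/20000$. Then $\sigma_j^-\sigma_j^+\le1/100$. As $\sigma_j^-+\sigma_j^+\ge3/5$, one of the two factors is at most $1/30$. Hence $\xi_j\le1/4$ or $\xi_j\ge3/4$. Rounding satisfies the formula, because three false literals would sum to at most $3/4<4/5$. This proves i).

For ii), take $G=1$ and no clauses. The parameter vectors of the solutions are the $2^N$ distinct points with $\sigma_j^-\sigma_j^+=0$ for all $j$. Over each of them the solutions form a box.

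For iii), consider the owner of a quadratic block. Up to a permutation, its matrix $H^i$ is block diagonal with fixed blocks, so $h^i$ is bounded by an absolute constant. At strongly stationary points we also have $\|z\|_1\le5m$.

Hence, for $\varepsilon=25^{-k}/(c_1m^2)$ with a suitable absolute constant $c_1$, an unsatisfiable formula admits no $\varepsilon$-solution. The task of Theorem 3.3 then decides satisfiability. Since $m\le4G$, for fixed $m$ we have $\varepsilon^{-cm}=O(25^{4cN})$. Choosing $c$ with $25^{4c}<2^\delta$ proves iii). □

### 5.2. An unbounded number of constraints

The class $\exists\mathbb R^{\mathrm{NP}}$ consists of the binary languages accepted in nondeterministic polynomial time by a real machine without real constants, with an oracle for Boolean satisfiability. The machine may guess real numbers and compute with them exactly. Its oracle queries are binary strings; see [9] for the model.

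Call a system in $\xi\in[0,1]^N$ *simple* if it consists of rational linear equations and of equations $\xi_k=\xi_i\xi_j$.

**Lemma 5.2.** From a simple system one can construct in polynomial time a list of interval and quadratic blocks for which the solution set of construction (b) is affinely isomorphic to the solution set of the system.

*Proof.* For a linear equation $\ell=0$ use the blocks $\mathrm I(\ell)$ and $\mathrm I(-\ell)$. For $\xi_k=\xi_i\xi_j$ put

$$\varphi=(\xi_i+\xi_j)/20,\qquad\chi=(\xi_i-\xi_j)/20,\qquad\lambda=-\xi_k/100,$$

and use $\mathrm Q(\varphi,\chi,\lambda)$ and $\mathrm Q(\chi,\varphi,-\lambda)$. We have $\varphi^2-\chi^2+\lambda=(\xi_i\xi_j-\xi_k)/100$, so these two blocks enforce the equation.

By Lemma 4.2, at a solution $u=0$ outside the parameter blocks, $y=0$ and $s=\pi(\xi)$. The solution is therefore an affine function of $\xi$. □

**Theorem 5.3.** Every compact semialgebraic set is homeomorphic to the solution set of an EPCC with two leaders, rational data and $A^i=B=I$ which satisfies (A1) and (A2).

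*Proof.* Triangulate the set [3, Section 9.2] and pass to the barycentric subdivision. There, a set of vertices spans a simplex if and only if its members are pairwise adjacent. The complex is thus realized by the equations $\sum_k\xi_k=1$ and $\xi_i\xi_j=0$ for distinct nonadjacent $i,j$. With one more variable fixed at zero, this is a simple system, and Lemma 5.2 applies. □

**Theorem 5.4.** For EPCCs (1) satisfying (A1), deciding whether a solution exists is $\exists\mathbb R^{\mathrm{NP}}$-complete. It remains hard for two leaders with $A^i=B=I$ and under (A2).

*Proof.* *Membership.* The machine computes the matrices $H^i$, guesses real $(x,y,\nu)$, and checks feasibility and (2). By Lemma 2.3, it remains to verify for each leader an inequality $\psi(q)\le t$, where $q$ and $t=\frac12z^\top Hz$ are real.

Put $V=(q,qq^\top,t)$ and let $D$ be the dimension of this vector. Let $\mathcal F$ be the family consisting of the entries of $H_\beta^{-1}q_\beta$ and of the expressions $t-\frac12q_\beta^\top H_\beta^{-1}q_\beta$, for all admissible $\beta$. We regard them as linear forms in $V$. Each has rational coefficients computable in polynomial time from $\beta$. By (5), the inequality $\psi(q)\le t$ depends only on the signs of these forms at $V$.

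The machine guesses rational vectors $V_1,\dots,V_k$ of polynomial size, $k\le D$, and real numbers $\theta_j>0$. It checks that $V=\sum_j\theta_jV_j$. It then verifies two statements with the oracle:

1. No form in $\mathcal F$ takes both a positive and a negative value on $\{V_1,\dots,V_k\}$.
2. At $V^*=\sum_jV_j$, there is no $\beta$ for which the forms representing $H_\beta^{-1}q_\beta$ are all nonnegative and the form representing $t-\frac12q_\beta^\top H_\beta^{-1}q_\beta$ is negative.

Both are coNP statements about rational data. By the first, every form has the same sign at $V$ and at $V^*$. The second is then equivalent to $\psi(q)\le t$, so the test is sound.

To see that a correct guess exists, consider the polyhedral cone

$$\{V'\mid\phi(V')\ge0\text{ if }\phi(V)\ge0,\ \ \phi(V')\le0\text{ if }\phi(V)\le0,\ \text{ for all }\phi\in\mathcal F\}.$$

It contains $V$. Each defining inequality has polynomial size, so the cone is generated by rational vectors of polynomial size, however many inequalities there are [20, Theorem 10.2]. By Carathéodory's theorem, $V$ is a positive combination of at most $D$ generators. These generators satisfy the first statement.

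*Hardness.* Fix a language in $\exists\mathbb R^{\mathrm{NP}}$ and an input. We may assume that the machine first guesses a binary string $b$ that lists all its queries and their answers. It verifies the positive answers itself by guessing satisfying assignments.

The negative answers are all correct if and only if no assignment satisfies any query that $b$ labels negative. By the standard conversion of circuits to clauses, this means that $\Phi(b,\cdot)$ is unsatisfiable, for a 3-CNF formula $\Phi$ computable in polynomial time.

The rest of the computation uses no oracle. By the Cook–Levin theorem over the reals [2], it accepts for a given $b$ if and only if a system of quadratic equations $p(b,t)=0$ has a real solution $t$. The system has integer coefficients and is computable in polynomial time.

If the system is solvable for a Boolean $b$, it has a solution with all $|t_j|\le2^{2^T}$, where $T$ is bounded by a fixed polynomial in its size [1]. Introduce variables $\delta_0=1/2$ and $\delta_{j+1}=\delta_j^2$, so that $\delta_T=2^{-2^T}$. Substitute

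$$t_j=(t_j'-t_j'')/\delta_T,\qquad t_j',t_j''\in[0,1],$$

and multiply each equation by $\delta_T^2$. All variables now lie in $[0,1]$, and all degrees are at most four. Introducing new variables for products and adding the equations $b_j=b_j^2$ yields a simple system.

Apply construction (b) to the blocks of Lemma 5.2 together with $\mathrm U(\Phi)$. By Lemmas 4.1 and 4.2, the resulting EPCC satisfies (A1) and (A2). It has a solution if and only if the simple system has a solution for which $\Phi(b,\cdot)$ is unsatisfiable, that is, if and only if the machine accepts. □

### 5.3. Concluding remarks

The polyhedral description of stationary points in [5] does not extend to global solutions with many constraints. For example, Lemma 5.2 applied to $\xi_2=\xi_1^2$, $\xi_2=1/2$ gives a two-leader EPCC with rational data whose only solution is irrational. No pivoting method working over the rationals can return it exactly.

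Two questions remain open. Theorem 3.1 reduces the case $m=2$ to convex feasibility, but we do not claim an exact polynomial-time algorithm in the bit model. For fixed $m\ge3$, existence is NP-hard and, by Lemma 2.3, belongs to $\exists\mathbb R$ under (A1); we have not determined its exact position between these classes.
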